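\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\title{A Short Proof of the Error Bound for Learning Dynamical Systems from Similar Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider weighted least squares identification of a linear system from its own trajectories together with those of a similar auxiliary system. Xin, Ye, Chiu and Sundaram bounded the error of this estimator by a noise term plus a model difference term. We give a short, self-contained proof of their theorem. The proof rests on one inequality, obtained by averaging a random quadratic form over a small ball, which controls both the smallest eigenvalue of the sample covariance matrix and the error due to noise. No nets, small-ball estimates, self-normalized martingale bounds or Hanson--Wright inequality are needed. The same argument removes the kurtosis from the error bound, and makes the required sample size linear rather than quadratic in the kurtosis.
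\end{abstract}

\begin{IEEEkeywords}
System identification, weighted least squares, sample complexity
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
A controller designed from an estimated model is only as reliable as the estimate, so one wants identification error bounds that hold for a finite data set. For linear systems, such bounds are known for a single trajectory \cite{simchowitz,sarkar} and for several independent trajectories \cite{dean,tu}. When the system of interest yields few samples, one can add suitably weighted samples from a similar system. Xin, Ye, Chiu and Sundaram studied this approach in \cite{xinconf,xin}. Their main result \cite[Theorem~1]{xin} bounds the error in spectral norm, accounts for both the number and the length of the trajectories, and makes no stability assumption.

The proof in \cite{xin} imports four probabilistic results. The Hanson--Wright inequality \cite{rv} bounds the sample covariance matrix from above. An anti-concentration estimate \cite{deansafe} and the block martingale small-ball bound \cite{simchowitz}, followed by a net argument, bound it from below. The self-normalized martingale inequality \cite{abbasi}, followed by a second net argument, handles the noise. We know of no other proof of the theorem. Recent tutorials \cite{tutorial,sattar} also build their analyses on nets and self-normalized bounds. Moreover, the sample size required by \cite[Theorem~3.1]{tutorial} is proportional to the ratio of the sub-Gaussian parameter to the variance, a ratio that the condition in \cite{xin} contains only inside a logarithm. Other streamlined analyses give different guarantees: \cite{ziemannshort} treats Gaussian models in expectation, and \cite[Corollary~5]{simpson} bounds the Frobenius norm, with an extra factor of the state dimension under the square root.

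Our starting point is the PAC-Bayesian method, which replaces a union bound by an average. Oliveira \cite{oliveira} and Mourtada \cite{mourtada} used it to bound the smallest eigenvalue of a sample covariance matrix for independent data, and Tu, Frostig and Soltanolkotabi \cite{tu} carried this over to trajectories that satisfy a small-ball condition. Catoni and Giulini \cite{catoni} applied it to operator norms. Closest to our argument is the work of Ziemann \cite{ziemannbern}, who used uniform distributions on nested ellipsoids to prove a self-normalized inequality for scalar noise. Our Lemma~\ref{lem:avg} is the same device for a quadratic form on a ball, and we do not claim the device as new. Our contribution lies in how it is applied.

\begin{itemize}
\item We prove \cite[Theorem~1]{xin} by applying this one lemma to two kinds of matrices. The first is a shifted sample covariance matrix, whose exponential moments we bound directly from fourth moments. The second is a block matrix whose quadratic form, evaluated at the leading singular vectors of the noise error, returns the spectral norm of that error. The only probabilistic inequalities used are those of Markov and Jensen.

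\item With no further work, we obtain a smaller error bound under a weaker sample size condition. The data-dependent bound \cite[Theorem~2]{xin} also follows from the lemma in a few lines.
\end{itemize}

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:problem} describes the model and the estimator. The results are stated in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusion} concludes. The appendix contains the complete proofs, which use none of the cited results.

\section{Mathematical Notation and Terminology}
\label{sec:notation}
A prime denotes transposition, and $(a,b)$ is the column vector obtained by stacking $a$ on $b$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\tr(\cdot)$ for the trace, and $I_k$ for the $k\times k$ identity. For symmetric matrices, $\lambda_{min}(\cdot)$ and $\lambda_{max}(\cdot)$ are the extreme eigenvalues and $\succeq$ is the semidefinite order. The closed unit ball of $\R^k$ is $\B^k$. Logarithms are natural.

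\section{Problem formulation and algorithm}
\label{sec:problem}
The setting is that of \cite{xin}. The true system and the auxiliary system are, respectively,
\begin{equation*}
\bar x_{t+1}=\bar A\bar x_t+\bar B\bar u_t+\bar w_t,\qquad
\hat x_{t+1}=\hat A\hat x_t+\hat B\hat u_t+\hat w_t,
\end{equation*}
with states and noise in $\R^n$ and inputs in $\R^p$. Put $d=n+p$, $\Theta=[\bar A\ \ \bar B]$ and $\delta_\Theta=[\hat A\ \ \hat B]-\Theta$. We observe the states and inputs along $N_r$ rollouts of length $T_r$ of the true system and $N_p$ rollouts of length $T_p$ of the auxiliary system. Throughout, all initial states, inputs and noise vectors, over all times and rollouts, are mutually independent.

Let $\bar Z\in\R^{d\times N_rT_r}$ have as columns the vectors $(\bar x_t,\bar u_t)$, $0\le t<T_r$, listed rollout by rollout and in time order within each rollout. Define $\hat Z$ in the same way, and let $Z=[\bar Z\ \ \hat Z]$. The matrices $X$ and $W$ hold the corresponding next states and noise vectors. Given a weight $q\ge0$, set $Q=\diag(I_{N_rT_r},qI_{N_pT_p})$ and
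\begin{equation*}
\bar S=\bar Z\bar Z',\qquad \hat S=\hat Z\hat Z',\qquad S=ZQZ'=\bar S+q\hat S,\qquad M=WQZ'.
\end{equation*}
The weighted least squares estimate with regularization parameter $\lambda\ge0$ is $\Theta_{WLS}=XQZ'(S+\lambda I_d)^{-1}$, whenever the inverse exists. The dynamics give $XQZ'=\Theta S+q\delta_\Theta\hat S+M$, so
\begin{equation}\label{eq:error}
\Theta_{WLS}-\Theta=(M+q\delta_\Theta\hat S-\lambda\Theta)(S+\lambda I_d)^{-1}.
\end{equation}

\begin{definition}
A random vector $x$ is sub-Gaussian with parameter $R^2$ if $\E\exp(v'x)\le\exp(R^2\|v\|^2/2)$ for every vector $v$.
\end{definition}

Expanding at $v=0$ shows that such a vector has mean zero and that its coordinates have variance at most $R^2$.

\begin{assumption}\label{ass}
For all $t\ge0$, the vectors $\bar w_t,\bar u_t,\bar x_0,\hat w_t,\hat u_t,\hat x_0$ are sub-Gaussian with respective parameters $\sigma_{\bar w}^2,\sigma_{\bar u}^2,\sigma_{\bar x_0}^2,\sigma_{\hat w}^2,\sigma_{\hat u}^2,\sigma_{\hat x_0}^2$. Each has independent coordinates of positive variance.
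\end{assumption}

Let $\bar\sigma_{max}=\max(\sigma_{\bar w},\sigma_{\bar u},\sigma_{\bar x_0})$. With $\xi$ ranging over the coordinates of $\bar x_0$, $\bar u_t$ and $\bar w_t$ for $t\ge0$, define the smallest variance and the largest kurtosis,
\begin{equation*}
\bar\sigma_{min}^2=\inf_\xi\E[\xi^2],\qquad \bar\sigma_*=\sup_\xi\frac{\E[\xi^4]}{\E[\xi^2]^2}\ge1.
\end{equation*}
As in \cite{xin}, we take $\bar\sigma_{min}>0$. Fix any constants $0<c\le\frac14$ and $c_1\ge2$. This range includes the values given in \cite{xin}, where $c\le\frac1{256}$ and $c_1=192$. Define
\begin{gather*}
\bar\zeta=\frac{\bar\sigma_{min}}{c_1\bar\sigma_*},\qquad
\bar G_t=\sum_{i=0}^{t}\bar A^i(\bar A^i)'+\sum_{i=0}^{t-1}\bar A^i\bar B\bar B'(\bar A^i)',\\
\bar g(\delta)=\Big(\frac1c\log\frac2\delta+1\Big)\,\bar\sigma_{max}^2N_r\sum_{t=0}^{T_r-1}\big(\tr(\bar G_t)+p\big).
\end{gather*}
Replacing bars by hats and $N_r,T_r$ by $N_p,T_p$ defines the same quantities for the auxiliary system. Since $\bar G_t\succeq I_n$ and $\bar\sigma_{max}\ge\bar\sigma_{min}$, and likewise with hats, for $\delta\in(0,1)$ we have
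\begin{equation}\label{eq:glow}
\bar g(\delta)\ge N_rT_r\bar\sigma_{min}^2,\qquad \hat g(\delta)\ge N_pT_p\hat\sigma_{min}^2.
\end{equation}
Finally, we write $\sigma=\max(\sigma_{\bar w},\sqrt q\,\sigma_{\hat w})$.

\section{Analysis of the System Identification Error}
\label{sec:analysis}
For $\lambda=0$, identity \eqref{eq:error} gives
\begin{equation}\label{eq:split}
\|\Theta_{WLS}-\Theta\|\le\|MS^{-1}\|+\|\delta_\Theta\|\,\|q\hat SS^{-1}\|.
\end{equation}
We will bound the traces of $\bar S$ and $\hat S$ by convexity, and then obtain both their smallest eigenvalues and $\|MS^{-1}\|$ from Lemma~\ref{lem:avg}.

\subsection{Data-independent Bounds}
The following is the main theorem of \cite{xin}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $q\ge0$ and $\delta\in(0,\frac2e)$. Suppose that $N_rT_r,N_pT_p\ge2$ and
\begin{equation}\label{eq:burn}
\begin{aligned}
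N_rT_r&\ge8c_1^2\bar\sigma_*^2\Big(\log\frac2\delta+d\log\frac{144\,\bar g(\delta/2)}{\bar\zeta^2(N_rT_r-1)}\Big)+1,\\
N_pT_p&\ge8c_1^2\hat\sigma_*^2\Big(\log\frac2\delta+d\log\frac{144\,\hat g(\delta/2)}{\hat\zeta^2(N_pT_p-1)}\Big)+1.
\end{aligned}
\end{equation}
Set
\begin{equation*}
D=N_rT_r\bar\zeta^2+qN_pT_p\hat\zeta^2,\qquad \phi=\frac{33(\bar g(\delta)+q\hat g(\delta))}{D}+1.
\end{equation*}
Then, with probability at least $1-5\delta$, the matrix $S$ is invertible and the estimate with $\lambda=0$ obeys
\begin{equation}\label{eq:main}
\|\Theta_{WLS}-\Theta\|\le\frac{20\,\sigma\sqrt{\log\frac{9^n}{\delta}+d\log\phi}}{\sqrt D}+q\|\delta_\Theta\|\frac{33\,\hat g(\delta)}{D}.
\end{equation}
\end{theorem}

The statement in \cite{xin} also assumes $N_rT_r,N_pT_p\ge33$ and lower bounds on $\bar g(\delta/2)$ and $\hat g(\delta/2)$, which we do not need. Our proof in fact gives the following refinement.

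\begin{proposition}\label{prop:refined}
Let Assumption~\ref{ass} hold, and let $q\ge0$ and $\delta\in(0,1)$. Suppose that
\begin{equation}\label{eq:burnweak}
N_rT_r\ge32\,\bar\sigma_*\Big(\log\frac1\delta+d\log\frac{12\,\bar g(\delta)}{N_rT_r\bar\sigma_{min}^2}\Big),
\end{equation}
and that the auxiliary system satisfies the corresponding condition. Fix any numbers $D$ and $\phi$ with
\begin{equation}\label{eq:Dphi}
0<D\le\frac{N_rT_r\bar\sigma_{min}^2+qN_pT_p\hat\sigma_{min}^2}{4},\qquad \phi\ge\frac{4(\bar g(\delta)+q\hat g(\delta))}{D}.
\end{equation}
Then, with probability at least $1-5\delta$, the matrix $S$ is invertible and the estimate with $\lambda=0$ obeys
\begin{equation*}
\|\Theta_{WLS}-\Theta\|\le\frac{5\,\sigma\sqrt{\log\frac1\delta+d\log\phi}}{\sqrt D}+\|\delta_\Theta\|\min\Big\{\frac{q\hat g(\delta)}{D},\,1+\frac{\bar g(\delta)}{D}\Big\}.
\end{equation*}
\end{proposition}

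\begin{remark}\textbf{Interpretation of Proposition~\ref{prop:refined}.}
With the largest $D$ and the smallest $\phi$ allowed by \eqref{eq:Dphi}, the error bound does not involve the kurtosis parameters $\bar\sigma_*$ and $\hat\sigma_*$. They enter only the sample size condition, where the factor $8c_1^2\bar\sigma_*^2$ has become $32\bar\sigma_*$. With the $D$ and $\phi$ of Theorem~\ref{thm:main}, the second entry of the minimum recovers \cite[Proposition~1]{xin}.
\end{remark}

\subsection{Data-dependent Bound}
Lemma~\ref{lem:avg} also yields \cite[Theorem~2]{xin}, with $4^n$ in place of $9^n$. This result is not used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:data}
In place of Assumption~\ref{ass}, suppose only that $\bar w_t$ and $\hat w_t$ are sub-Gaussian with parameters $\sigma_{\bar w}^2$ and $\sigma_{\hat w}^2$. Let $q\ge0$, $\lambda>0$, $\delta\in(0,1)$ and $S_\lambda=S+\lambda I_d$. Then, with probability at least $1-\delta$,
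\begin{equation*}
\|\Theta_{WLS}-\Theta\|\le\frac{\sigma\sqrt{\frac{32}{9}\big(\log\frac{4^n}{\delta}+\frac12\log\det(S_\lambda/\lambda)\big)}}{\sqrt{\lambda_{min}(S_\lambda)}}
+q\|\delta_\Theta\|\,\|\hat SS_\lambda^{-1}\|+\frac{\lambda\|\Theta\|}{\lambda_{min}(S_\lambda)}.
\end{equation*}
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}
We gave an elementary proof of the error bound of \cite{xin} for identification with an auxiliary system. Excitation and noise are usually treated with separate tools, but here each reduces to bounding the largest eigenvalue of a random matrix whose quadratic form has exponential moment at most one on the unit ball. Our lower bound on the sample covariance matrix uses only the randomness that enters at each single step. A natural next question is whether an equally short argument covers noise with singular covariance, where excitation builds up over several steps.

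\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Intermediate Results}
We begin with the averaging lemma. It is the PAC-Bayesian inequality for uniform distributions on two nested balls (compare \cite{ziemannbern,mourtada}), and we prove it directly. Theorem~\ref{thm:main} needs only the case $h=0$.

\begin{lemma}\label{lem:avg}
Let $H$ be a random symmetric $k\times k$ matrix and $h$ a real random variable such that $\E\exp(v'Hv-h)\le1$ for every $v\in\B^k$. Fix $\epsilon,\delta\in(0,1)$. Then, with probability at least $1-\delta$,
\begin{equation*}
(1-\epsilon)^2\lambda_{max}(H)\le-\frac{\epsilon^2\tr(H)}{k+2}+h+\log\frac{1}{\delta\epsilon^k}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\E_y$ denote the average over $y$ uniform on $\B^k$, so that $\E_y[y]=0$ and $\E_y[yy']=I_k/(k+2)$. By Tonelli's theorem and Markov's inequality, $\E_y\exp(y'Hy-h)\le1/\delta$ with probability at least $1-\delta$. Fix such an outcome, and let $v_*$ be a unit eigenvector of $H$ for $\lambda_{max}(H)$. The point $v=(1-\epsilon)v_*+\epsilon y$ is uniform on a ball that lies inside $\B^k$ and has a fraction $\epsilon^k$ of its volume. Together with Jensen's inequality, this gives
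\begin{equation*}
\exp\big(\E_y[v'Hv]-h\big)\le\E_y\exp(v'Hv-h)\le\epsilon^{-k}\,\E_y\exp(y'Hy-h)\le\frac{1}{\delta\epsilon^k}.
\end{equation*}
Take logarithms and substitute $\E_y[v'Hv]=(1-\epsilon)^2\lambda_{max}(H)+\epsilon^2\tr(H)/(k+2)$.
\end{proof}

The next two lemmas are stated for the true system and apply equally to the auxiliary one. The first combines convexity with a textbook estimate for the square of a sub-Gaussian variable \cite[Chapter~2]{wainwright}.

\begin{lemma}\label{lem:trace}
Under Assumption~\ref{ass}, for $\delta\in(0,1)$, we have $\tr(\bar S)\le\bar g(\delta)$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Write $\tr(\bar S)=\sum_j\xi_j^2$, where $\xi_j$ runs over the entries of $\bar Z$. The vectors on the right of
\begin{equation*}
\bar x_t=\bar A^t\bar x_0+\sum_{i=0}^{t-1}\bar A^i(\bar B\bar u_{t-1-i}+\bar w_{t-1-i})
\end{equation*}
are independent, so the $l$-th coordinate of $\bar x_t$ is sub-Gaussian with parameter $\bar\sigma_{max}^2(\bar G_t)_{ll}$. Each coordinate of $\bar u_t$ has parameter $\bar\sigma_{max}^2$. Thus the $\xi_j$ have sub-Gaussian parameters $R_j^2>0$ whose sum is
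\begin{equation*}
m=\bar\sigma_{max}^2N_r\sum_{t=0}^{T_r-1}\big(\tr(\bar G_t)+p\big).
\end{equation*}
If $\gamma$ is an independent standard Gaussian variable, then
\begin{equation*}
\E\exp\Big(\frac{\xi_j^2}{4R_j^2}\Big)=\E\exp\Big(\frac{\gamma\xi_j}{\sqrt2R_j}\Big)\le\E\exp\Big(\frac{\gamma^2}{4}\Big)=\sqrt2.
\end{equation*}
Convexity of the exponential, with weights $R_j^2/m$, now gives $\E\exp(\tr(\bar S)/(4m))\le\sqrt2$, whatever the dependence among the $\xi_j$. By Markov's inequality, $\tr(\bar S)\le4m\log(\sqrt2/\delta)$ with probability at least $1-\delta$. This is at most $\bar g(\delta)$ because $c\le\frac14$.
\end{proof}

We now apply Lemma~\ref{lem:avg} for the first time. A comparison of fourth and second moments that is unaffected by shifts also underlies the anti-concentration estimate in \cite{deansafe}. We insert it directly into $e^{-x}\le1-x+x^2/2$ ($x\ge0$), the usual route to lower tails for independent data \cite{oliveira}.

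\begin{lemma}\label{lem:pe}
Let Assumption~\ref{ass} and \eqref{eq:burnweak} hold, with $\delta\in(0,1)$. Then, with probability at least $1-2\delta$,
\begin{equation*}
\tr(\bar S)\le\bar g(\delta)\qquad\text{and}\qquad\bar S\succeq\tfrac14N_rT_r\bar\sigma_{min}^2I_d.
\end{equation*}
\end{lemma}
\begin{proof}
Write $L=N_rT_r$, $s=\bar\sigma_{min}$, $\kappa=\bar\sigma_*\ge1$ and $a=1/(6\kappa s^2)$. Let $z_1,\dots,z_L$ be the columns of $\bar Z$, and let $\E_j$ denote expectation given $z_1,\dots,z_{j-1}$. Fix a nonzero $v\in\B^d$.

The column $z_j$ equals $(\bar x_0,\bar u_0)$ at the start of a rollout, and $(\Theta z_{j-1},0)+(\bar w_{t-1},\bar u_t)$ at a time $t\ge1$ within it. In both cases $v'z_j=\mu+\eta$, where $\mu$ is determined by the earlier columns and $\eta$ is independent of them. Moreover, $\eta=\sum_{i=1}^d\eta_i$ is a sum of independent centered terms with $\E[\eta_i^2]\ge s^2v_i^2$ and $\E[\eta_i^4]\le\kappa\E[\eta_i^2]^2$. Hence $\tau=\E[\eta^2]\ge s^2\|v\|^2$, and
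\begin{equation*}
\E[\eta^4]=\sum_i\E[\eta_i^4]+3\sum_{i\ne l}\E[\eta_i^2]\E[\eta_l^2]\le3\kappa\tau^2.
\end{equation*}
Put $Y=(v'z_j)^2$. Expanding $(\mu+\eta)^4$ and using $4\mu\eta^3\le4\mu^2\eta^2+\eta^4$, we get
\begin{equation*}
\E_j[Y]=\mu^2+\tau\ge s^2\|v\|^2,\qquad \E_j[Y^2]\le\mu^4+10\mu^2\tau+6\kappa\tau^2\le6\kappa\,\E_j[Y]^2.
\end{equation*}
The number $b=\|v\|^2/(6\kappa\E_j[Y])$ is determined by the earlier columns and satisfies $0<b\le a$. Therefore
\begin{equation*}
\E_je^{-aY}\le\E_je^{-bY}\le1-b\,\E_j[Y]+\frac{b^2}{2}\E_j[Y^2]\le1-\frac{\|v\|^2}{6\kappa}+\frac{\|v\|^4}{12\kappa}\le e^{-as^2\|v\|^2/2},
\end{equation*}
where the last step uses $\|v\|\le1$. Applying this for $j=L,\dots,1$ shows that
\begin{equation*}
H=a\big(\tfrac12Ls^2I_d-\bar S\big)
\end{equation*}
satisfies $\E\exp(v'Hv)\le1$ for all $v\in\B^d$.

Use Lemma~\ref{lem:avg} with $\epsilon=Ls^2/(12\bar g(\delta))$. We have $\epsilon\le\frac1{12}$ by \eqref{eq:glow}, and \eqref{eq:burnweak} says that $\log\frac{1}{\delta\epsilon^d}\le\frac{L}{32\kappa}$. On the event of Lemma~\ref{lem:trace}, we also have $-\tr(H)\le a\bar g(\delta)$. So, with probability at least $1-2\delta$, that event holds and
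\begin{equation*}
(1-\epsilon)^2\big(\tfrac12Ls^2-\lambda_{min}(\bar S)\big)\le\epsilon^2\bar g(\delta)+\frac{L}{32\kappa a}\le\Big(\frac1{144}+\frac3{16}\Big)Ls^2=\frac{28}{144}Ls^2.
\end{equation*}
Since $(1-\epsilon)^2\ge\frac{121}{144}$ and $\frac{28}{121}<\frac14$, it follows that $\lambda_{min}(\bar S)\ge\frac14Ls^2$.
\end{proof}

We turn to the noise. Let $\tilde z_j$ and $\tilde w_j$ be the columns of $ZQ^{1/2}$ and $WQ^{1/2}$, so that $M=\sum_j\tilde w_j\tilde z_j'$ and $S=\sum_j\tilde z_j\tilde z_j'$. Each $\tilde w_j$ is sub-Gaussian with parameter $\sigma^2$ and is independent of $\tilde z_1,\dots,\tilde z_j,\tilde w_1,\dots,\tilde w_{j-1}$. Conditioning successively, from the last column to the first, gives
\begin{equation}\label{eq:mgf}
\E\exp\Big(\alpha'Mv-\frac{\sigma^2}{2}v'Sv\Big)\le1\qquad\text{for all }\alpha\in\B^n,\ v\in\R^d.
\end{equation}
Exponents of this linear-minus-quadratic type are familiar from the offset analysis of least squares \cite{liang}. The point here is that the exponent is a single quadratic form in the pair $(\alpha,v)$, which has dimension at most $2d$. Lemma~\ref{lem:avg} therefore applies to it as it stands.

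\begin{lemma}\label{lem:noise}
Let Assumption~\ref{ass} hold. Fix $D>0$, $\phi\ge16$ and $\delta\in(0,1)$, and put $\ell=\log\frac1\delta+d\log\phi$. With probability at least $1-\delta$, the following implication holds:
\begin{equation*}
S\succeq DI_d\ \text{ and }\ \tr(S)\le\phi D\quad\Longrightarrow\quad\|MS^{-1}\|\le5\sigma\sqrt{\ell/D}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\theta=\sigma^{-1}\sqrt{\ell/D}$, and consider the matrix
\begin{equation*}
H=\frac12\begin{bmatrix}0&\theta M\\ \theta M'&-\frac{\ell}{D}S\end{bmatrix},\qquad\text{for which}\qquad
(\alpha,\beta)'H(\alpha,\beta)=\theta\,\alpha'M\beta-\frac{\ell}{2D}\beta'S\beta.
\end{equation*}
By \eqref{eq:mgf} with $v=\theta\beta$, Lemma~\ref{lem:avg} applies with $k=n+d$. Take $\epsilon=\phi^{-1/2}\le\frac14$. Since $k\le2d$, we have $\log\frac{1}{\delta\epsilon^k}\le\ell$.

Suppose that the event of Lemma~\ref{lem:avg} occurs, that $S\succeq DI_d$, and that $\tr(S)\le\phi D$. Then $-\epsilon^2\tr(H)\le\ell/2$, and as $k+2\ge4$,
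\begin{equation*}
\lambda_{max}(H)\le\frac{16}{9}\Big(\frac\ell8+\ell\Big)=2\ell.
\end{equation*}
Let $r=\|MS^{-1}\|$, and choose unit singular vectors $\alpha,\beta$ with $\alpha'MS^{-1}=r\beta'$. Then $\alpha'M\beta=r\,\beta'S\beta$ and $\|(\alpha,\beta)\|^2=2$, so
\begin{equation*}
\Big(\theta r-\frac{\ell}{2D}\Big)\beta'S\beta=(\alpha,\beta)'H(\alpha,\beta)\le4\ell.
\end{equation*}
Since $\beta'S\beta\ge D$, we obtain $\theta r\le\frac{\ell}{2D}+\frac{4\ell}{D}\le\frac{5\ell}{D}$, which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Since $c_1\ge2$ and $\bar\sigma_*\ge1$, we have $\bar\zeta^2\le\bar\sigma_{min}^2/4$ and $8c_1^2\bar\sigma_*^2\ge32\bar\sigma_*$. Also $\bar g(\delta/2)\ge\bar g(\delta)$. The same holds with hats. Hence \eqref{eq:burn} implies \eqref{eq:burnweak} for both systems, and $D$ and $\phi$ satisfy \eqref{eq:Dphi}. By \eqref{eq:glow} and \eqref{eq:Dphi}, $\phi\ge16$.

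Apply Lemma~\ref{lem:pe} to each system and use \eqref{eq:Dphi}. With probability at least $1-4\delta$,
\begin{equation*}
\|\bar S\|\le\bar g(\delta),\qquad\|\hat S\|\le\hat g(\delta),\qquad S\succeq DI_d,\qquad\tr(S)\le\bar g(\delta)+q\hat g(\delta)\le\phi D.
\end{equation*}
Intersect this event with that of Lemma~\ref{lem:noise}. By \eqref{eq:split}, with probability at least $1-5\delta$,
\begin{equation}\label{eq:final}
\|\Theta_{WLS}-\Theta\|\le\frac{5\,\sigma\sqrt{\log\frac1\delta+d\log\phi}}{\sqrt D}+q\|\delta_\Theta\|\frac{\hat g(\delta)}{D}.
\end{equation}
Each term is at most the corresponding term of \eqref{eq:main}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:refined}}
\begin{proof}
The derivation of \eqref{eq:final} used the hypotheses on the sample sizes, $D$ and $\phi$ only through \eqref{eq:burnweak} and \eqref{eq:Dphi}. On the same event, the identity $q\hat SS^{-1}=I_d-\bar SS^{-1}$, used for this purpose in \cite{xin}, gives the alternative bound $\|q\hat SS^{-1}\|\le1+\bar g(\delta)/D$ in \eqref{eq:split}.
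\end{proof}

\subsection{Proof of Theorem \ref{thm:data}}
\begin{proof}
If $\sigma=0$, then $M=0$ almost surely and the claim follows from \eqref{eq:error}, so assume $\sigma>0$. Inequality \eqref{eq:mgf} uses only independence and the sub-Gaussian property of the noise. As in the method of mixtures \cite{pena,abbasi}, average it over a centered Gaussian $v$ with covariance $(\lambda\sigma^2)^{-1}I_d$. Completing the square gives $\E\exp(\alpha'H\alpha-h)\le1$ for all $\alpha\in\B^n$, where
\begin{equation*}
H=\frac{MS_\lambda^{-1}M'}{2\sigma^2}\succeq0,\qquad h=\frac12\log\det(S_\lambda/\lambda).
\end{equation*}
By Lemma~\ref{lem:avg} with $\epsilon=\frac14$, with probability at least $1-\delta$,
\begin{equation*}
\|MS_\lambda^{-1/2}\|^2\le\frac{32}{9}\sigma^2\Big(h+\log\frac{4^n}{\delta}\Big).
\end{equation*}
The theorem follows from \eqref{eq:error}, the triangle inequality and $\|MS_\lambda^{-1}\|\le\|MS_\lambda^{-1/2}\|/\sqrt{\lambda_{min}(S_\lambda)}$.
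\end{proof}

\begin{thebibliography}{99}

\bibitem{simchowitz}
M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan, and B.~Recht, ``Learning without mixing: Towards a sharp analysis of linear system identification,'' in \emph{Proc. Conference on Learning Theory}, 2018.

\bibitem{sarkar}
T.~Sarkar and A.~Rakhlin, ``Near optimal finite time identification of arbitrary linear dynamical systems,'' in \emph{Proc. International Conference on Machine Learning}, 2019.

\bibitem{dean}
S.~Dean, H.~Mania, N.~Matni, B.~Recht, and S.~Tu, ``On the sample complexity of the linear quadratic regulator,'' \emph{Foundations of Computational Mathematics}, vol.~20, 2020.

\bibitem{tu}
S.~Tu, R.~Frostig, and M.~Soltanolkotabi, ``Learning from many trajectories,'' arXiv:2203.17193, 2022.

\bibitem{xinconf}
L.~Xin, L.~Ye, G.~Chiu, and S.~Sundaram, ``Identifying the dynamics of a system by leveraging data from similar systems,'' in \emph{Proc. American Control Conference}, 2022.

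\bibitem{xin}
L.~Xin, L.~Ye, G.~Chiu, and S.~Sundaram, ``Learning dynamical systems by leveraging data from similar systems,'' arXiv:2302.04344, 2023.

\bibitem{rv}
M.~Rudelson and R.~Vershynin, ``Hanson--Wright inequality and sub-Gaussian concentration,'' \emph{Electronic Communications in Probability}, vol.~18, 2013.

\bibitem{deansafe}
S.~Dean, S.~Tu, N.~Matni, and B.~Recht, ``Safely learning to control the constrained linear quadratic regulator,'' in \emph{Proc. American Control Conference}, 2019.

\bibitem{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Advances in Neural Information Processing Systems}, vol.~24, 2011.

\bibitem{tutorial}
I.~Ziemann, A.~Tsiamis, B.~Lee, Y.~Jedra, N.~Matni, and G.~J. Pappas, ``A tutorial on the non-asymptotic theory of system identification,'' arXiv:2309.03873, 2023.

\bibitem{sattar}
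Y.~Sattar, Y.~Jedra, R.~Str\"asser, F.~Allg\"ower, M.~Fazel, and S.~Dean, ``Learning and control beyond linearity: Towards a non-asymptotic theory for bilinear systems,'' arXiv:2609.22338, 2026.

\bibitem{ziemannshort}
I.~Ziemann, ``A short information-theoretic analysis of linear auto-regressive learning,'' arXiv:2409.06437, 2024.

\bibitem{simpson}
L.~Simpson, K.~Baumg\"artner, J.~K\"ohler, and M.~Diehl, ``Finite-sample bounds for multi-output system identification,'' arXiv:2603.19073, 2026.

\bibitem{oliveira}
R.~I. Oliveira, ``The lower tail of random quadratic forms with applications to ordinary least squares,'' \emph{Probability Theory and Related Fields}, vol.~166, pp.~1175--1194, 2016.

\bibitem{mourtada}
J.~Mourtada, ``Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices,'' \emph{The Annals of Statistics}, vol.~50, 2022.

\bibitem{catoni}
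O.~Catoni and I.~Giulini, ``Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression,'' arXiv:1712.02747, 2017.

\bibitem{ziemannbern}
I.~Ziemann, ``A vector Bernstein inequality for self-normalized martingales,'' arXiv:2412.20949, 2024.

\bibitem{wainwright}
M.~J. Wainwright, \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

\bibitem{liang}
T.~Liang, A.~Rakhlin, and K.~Sridharan, ``Learning with square loss: Localization through offset Rademacher complexity,'' in \emph{Proc. Conference on Learning Theory}, 2015.

\bibitem{pena}
V.~H. de~la Pe\~na, T.~L. Lai, and Q.-M. Shao, \emph{Self-Normalized Processes: Limit Theory and Statistical Applications}. Springer, 2009.

\end{thebibliography}

\end{document}
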